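\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{mythm}{Theorem}
\newtheorem{mylem}[mythm]{Lemma}
\newtheorem{myassum}[mythm]{Assumption}
\newtheorem{myremark}[mythm]{Remark}
\newtheorem{mycoro}[mythm]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Real}{Re}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\title{Query-optimal quantum gradient descent for Gaussian Process models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian Process (GP) model is trained by optimizing its log marginal likelihood over the kernel hyperparameters. Hu, Li, Zhang and Jin gave a quantum algorithm that performs $T$ gradient steps using oracles for the data, the covariance matrix and its derivative. Each of their steps ends with an estimation, and the estimation errors add up. We avoid this accumulation by storing the hyperparameters in a wave packet that is displaced in place. Under the same hypotheses, this removes a factor $T^2$ from their query bounds, replaces $1/\delta$ by $\log(1/\delta)$ for failure probability $\delta$, and leaves no other logarithm. If the model fits the data, the number of covariance queries also drops from order $\sigma^{-6}$ in the noise level to between $\sigma^{-4}$ and $\sigma^{-2}$. We prove lower bounds for each oracle and every step-size schedule. At high accuracy they match the upper bounds up to absolute constants, for one hyperparameter and any $\delta$, and for several hyperparameters and constant $\delta$.
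\end{abstract}

\section{Introduction}
\label{sec:intro}

Gaussian Process Regression (GPR) is a Bayesian method for learning a function from noisy observations \cite{rw}. Its predictions depend on the hyperparameters of the kernel, which are usually fitted by a gradient method applied to the log marginal likelihood (LML). With $N$ data points, every gradient involves the inverse of an $N\times N$ covariance matrix $K$. This makes training a natural target for quantum linear algebra.

Zhao et al.\ \cite{zhao} showed how to estimate the LML on a quantum computer, and Baker and Greasley \cite{baker} studied derivatives of the log-determinant. The closest work to ours is that of Hu, Li, Zhang and Jin \cite{hu}. They assume an oracle $O_{\y}$ for the data vector $\y$ and block-encodings $O_K$, $O_{dK}$ of $K$ and its derivative. Their Theorems 3 and 4 bound the number of queries needed to produce the first and the $T$-th iterate to accuracy $\eps$. They give no lower bounds.

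Several general results bear on the cost of one step. Alase et al.\ \cite{alase} determined how many queries to an observable are needed to estimate its expectation in the solution of a linear system. Dalzell, Li and Su \cite{dls} gave linear solvers whose cost is governed by norms of solution vectors. Quantum gradient estimation \cite{jordan,gaw} treats all coordinates at once. Improving the individual steps, however, does not stop their errors from accumulating. A step with error $\eps_t$ costs order $1/\eps_t$, so the requirement $\sum_t\eps_t\le\eps$ leads to a total of order $T^2/\eps$. Even for independent centered errors, the requirement $\sum_t\eps_t^2\le\eps^2$ leads to $T^{3/2}/\eps$.

In this work we determine the complexity of the whole iteration. Let $\eta_t$ be the step sizes, let $L$ be a Lipschitz constant of the gradient, and put
\begin{equation}\label{eq:G}
G=\sum_{t=0}^{T-1}\eta_t\prod_{s=t+1}^{T-1}(1+\eta_sL)=\frac1L\Big(\prod_{t=0}^{T-1}(1+\eta_tL)-1\Big).
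\end{equation}
For $d$ hyperparameters, our algorithm queries each oracle $O_i$
\[
\Oh\Big(\frac{d\,S_i\,G}{\eps}\log\frac1\delta\Big)
\]
times (Theorem~\ref{thm:multi}). Here $S_i$, defined in \eqref{eq:S}, measures the sensitivity of the gradient to that oracle. In particular, if $L\sum_t\eta_t=\Oh(1)$, then $T$ steps with \emph{final} accuracy $\eps$ cost the same, up to a constant, as $T$ separate steps with accuracy $\eps$ each. Theorem~\ref{thm:lower} gives the corresponding lower bounds. For a concave LML in one hyperparameter, Theorem~\ref{thm:concave} replaces $G$ by $\sum_t\eta_t$, up to logarithms, for runs of any length. Table~\ref{tab} compares our bounds with those of \cite{hu}.

\begin{table}[ht]
\centering\small
\caption{Queries for $T$ steps, in units of $NG/\eps$, for $d=1$, a constant step size, $\|\y\|^2=\Theta(N)$, noise variance $\sigma^2$ and overall failure probability $\delta$. See Remarks~\ref{rem:compare} and~\ref{rem:fit}.}
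\label{tab}
\begin{tabular}{lcccc}
\toprule
\textbf{Method} & $O_{\y}$ & $O_{dK}$ & $O_K$ & \textbf{Common factor}\\
\midrule
Hu et al.\ \cite{hu} & $\sigma^{-4}$ & $\sigma^{-4}$ & $\sigma^{-6}\times\log$ & $T^2/\delta$\\
\midrule
This work, same hypotheses & $\sigma^{-4}$ & $\sigma^{-4}$ & $\sigma^{-6}$ & $\log(1/\delta)$\\
\quad if $\y^\top K^{-1}\y=\Oh(N)$ & $\sigma^{-3}$ & $\sigma^{-2}$ & $\sigma^{-4}$ & $\log(1/\delta)$\\
\quad if also $\|K^{-1}\partial_\theta K\|=\Oh(1)$ & $\sigma^{-1}$ & $\sigma^{-2}$ & $\sigma^{-2}$ & $\log(1/\delta)$\\
\bottomrule
\end{tabular}
\end{table}

We build on several known ideas. Transducers and their composition are due to Belovs, Jeffery and Yolcu \cite{bjy}. Cayley-transform transducers appear in Chen et al.\ \cite{cgwz} and, with weighted costs, in An et al.\ \cite{an}. Low \cite{low} linearizes their phase by all-pass filters. Lemma~\ref{lem:phase} is a version of these constructions for a Schur complement. Verdon, Pye and Broughton \cite{verdon} hold trainable parameters in wave packets and accumulate phase kicks coherently over a minibatch. Transporting a wave function along a classical flow is the Koopman--von Neumann approach \cite{joseph}. We also use the fact that a relative position commutes with a total momentum, as in back-action evading measurements \cite{tsang}. In a different oracle model, Kacewicz \cite{kacewicz} showed that initial-value problems are nearly as easy as integration. The main new ingredient here is the in-place update of Section~\ref{sec:iteration}, whose momentum we control using only the Lipschitz constant of the gradient.

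Section~\ref{sec:gp} states the problem and Section~\ref{sec:alg} constructs the algorithm. Section~\ref{sec:analysis} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conclusion} discusses limitations.

\section{GPR and kernel optimization}
\label{sec:gp}

Let $\y\in\mathbb R^N$, $N=2^n$, be the nonzero vector of observations. The GP model treats it as a centered Gaussian vector with covariance $K(\theta)$, the sum of a kernel matrix and a noise term. We take $K$ to be continuously differentiable on a closed box $\Theta\subseteq\mathbb R^d$ with dyadic or infinite endpoints; $\Theta=\mathbb R^d$ is allowed. The LML is
\[
\ell(\theta)=-\tfrac12\y^\top K^{-1}\y-\tfrac12\log\det K-\tfrac N2\log2\pi .
\]
For a direction $v\in\mathbb R^d$ and $D=\partial_vK=\sum_jv_j\partial_jK$, we have
\begin{equation}\label{eq:grad}
2\,v\cdot\nabla\ell=\y^\top K^{-1}DK^{-1}\y-\tr(K^{-1}D).
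\end{equation}
Given a dyadic point $\theta_0$ and step sizes $\eta_t>0$, gradient descent on $-\ell$ is
\begin{equation}\label{eq:gd}
\theta_{t+1}=\theta_t+\eta_t\nabla\ell(\theta_t),\qquad 0\le t<T.
\end{equation}
The update in \cite{hu} has the opposite sign, which makes no difference to Theorem~\ref{thm:multi}.

The task is to output, with probability at least $1-\delta$, the binary representation of a point within distance $\eps$ of $\theta_T$. Throughout, $\delta\le1/3$, and norms are Euclidean or operator norms. An algorithm is a quantum circuit, and $\Q_i$ denotes the number of its calls to $O_i$.

\section{Quantum algorithm}
\label{sec:alg}

Section~\ref{sec:phase} turns a Schur complement into a phase without estimating it. Section~\ref{sec:derivative} writes the derivative of the LML as a Schur complement. Section~\ref{sec:iteration} uses the resulting phase to move the hyperparameter register.

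\subsection{Turn a Schur complement into a phase}
\label{sec:phase}

Consider three oracles $O_1,O_2,O_3$. A \emph{transducer} has a public space $\mathcal H$ and private spaces $\mathcal L_0,\dots,\mathcal L_3$. On $\mathcal L_i$ acts a unitary $\widehat O_i$ that makes $\Oh(1)$ queries to $O_i$ and none to the other oracles, with $\widehat O_0=I$. There is also an oracle-independent \emph{work unitary} $V$ on $\mathcal H\oplus\bigoplus_i\mathcal L_i$. The transducer \emph{maps $\psi$ to $\psi'$ with weights $W_i$} if there are vectors $\omega_i\in\mathcal L_i$ with $\|\omega_i\|^2=W_i$ and
\[
V\Big(\psi\oplus\bigoplus_i\widehat O_i\omega_i\Big)=\psi'\oplus\bigoplus_i\omega_i .
\]
An oracle-independent unitary is a transducer with zero weights. We need the following facts from \cite{bjy}, whose proofs are recalled in Appendix~\ref{app:trans}.

\begin{mylem}[Transducers]\label{lem:trans}
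\leavevmode
\begin{enumerate}
\item[(a)] Suppose transducer $x$ maps $\psi_x$ to $\psi_x'$ with weights $W_{i,x}$. Their direct sum maps $\sum_x\gamma_x\ket x\psi_x$ to $\sum_x\gamma_x\ket x\psi'_x$ with weights $\sum_x|\gamma_x|^2W_{i,x}$.
\item[(b)] Any $J$ transducers with a common public space can be chained. On a unit input the weights add, and $W_0$ increases by a further $J-1$.
\item[(c)] For a unit input and known bounds $\overline W_i\ge W_i$, a circuit produces the output with norm error at most $1/10$. It makes $\Oh(\overline W_i)$ queries to $O_i$ and applies $V$ a total of $\Oh(1+\sum_i\overline W_i)$ times.
\end{enumerate}
\end{mylem}

\begin{mylem}[Phase]\label{lem:phase}
Let $A=\sum_lc_lA_l$, where the $c_l\ge0$ are known and $A_l=\bra0U_l\ket0$ for a Hermitian unitary $U_l$ that makes $\Oh(1)$ queries to at most one oracle. Suppose that, for a known unit vector $\e_0$ and some unknown $X$ and $f$,
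\[
AX=f\e_0,\qquad\langle\e_0,X\rangle=1,\qquad\|X\|^2\le5.
\]
For every integer $k\ge2$ there is a transducer with public space $\mathbb C$ that maps $1$ to $e^{-i\vartheta}$, where $|\vartheta-f|\le9\cdot4^{-k}|f|$. The weight spent on $U_l$ is at most $5c_l$, and the total weight is $\Oh(k(1+\sum_lc_l))$.
\end{mylem}

\begin{proof}
The number $f=\langle X,AX\rangle$ is real. Put $c=\sum_lc_l$ and choose a positive integer $J\ge3c$ with $J=\Oh(1+c)$. Since $|f|\le\sqrt5\,c$, the number $\xi=f/J$ lies in $[-1,1]$. Add to $A$ a zero term, block-encoded by a Pauli gate, with coefficient $J-c$. Define
\[
\mathcal U=\bigoplus_lU_l,\qquad \iota x=\bigoplus_l\sqrt{c_l/J}\,\ket0x,\qquad \Pi=\iota\iota^\dagger,\qquad \omega=(I+i\,\mathcal U)\iota X .
\]
Then $\iota$ is an isometry and $\iota^\dagger\mathcal U\iota=A/J$, so $\Pi\,\mathcal U\iota X=\xi\,\iota\e_0$. As $\mathcal U^2=I$,
\begin{equation}\label{eq:reflect}
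(2\Pi-I)(-i\,\mathcal U)\,\omega=(2\Pi-I)(I-i\,\mathcal U)\iota X=\omega-2i\xi\,\iota\e_0 .
\end{equation}
This operation changes only the coordinate of $\omega$ along $\iota\e_0$, from $1+i\xi$ to $1-i\xi$. The $l$-th summand of $\omega$ has squared norm $2c_l\|X\|^2/J\le10c_l/J$.

Let $z\in\mathbb C$ have $\varrho=\Real z>0$. Take the $2\times2$ unitary with eigenvectors $(1,-\sqrt\varrho)$ and $(\sqrt\varrho,1)$ and respective eigenvalues $-1$ and $(\bar z+1)/(z+1)$. Inner products with the two eigenvectors show that it maps
\[
\big(z+i\xi,\ \sqrt\varrho\,(1-i\xi)\big)\quad\text{to}\quad\big(\bar z-i\xi,\ \sqrt\varrho\,(1+i\xi)\big).
\]
Apply it, after \eqref{eq:reflect}, to the public coordinate and the coordinate along $\iota\e_0$. The resulting transducer maps $1$ to $(\bar z-i\xi)/(z+i\xi)$, with private vector $\sqrt\varrho\,\omega/(z+i\xi)$.

Now let
\[
P(\zeta)=\sum_{j=0}^kp_j\zeta^j,\qquad p_j=\frac1{j!}\prod_{l=0}^{j-1}\frac{k-l}{2k-l}\le\frac{2^{-j}}{j!}.
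\]
We use two classical facts about diagonal Pad\'e approximants \cite{bv}. First, $P(\zeta)/P(-\zeta)=e^\zeta+\Oh(\zeta^{2k+1})$ at $0$. Second, the zeros $-z_1,\dots,-z_k$ of $P$ have negative real part. Chaining the transducers for $z_1,\dots,z_k$ gives the factor $\overline{P(i\xi)}/P(i\xi)=e^{-i\alpha(\xi)}$, where $\alpha(0)=0$ and
\[
\alpha'(\xi)=\sum_j\frac{2\Real z_j}{|z_j+i\xi|^2}=\frac{2\Real\big(P'(i\xi)\overline{P(i\xi)}\big)}{|P(i\xi)|^2}.
\]
Hence $(1-\alpha'(\xi))|P(i\xi)|^2$ is a polynomial of degree $2k$ with leading coefficient $p_k^2$. By the first fact it is $\Oh(\xi^{2k})$ at $0$, so it equals $p_k^2\xi^{2k}$. On $[-1,1]$ we have $|P(i\xi)|\ge2-e^{1/2}>1/3$, and therefore $0\le1-\alpha'\le9\cdot4^{-k}$.

Repeat the chain $J$ times. The phase $\vartheta=J\alpha(f/J)$ has the stated accuracy. The weight on $U_l$ is at most $J\cdot\frac12\alpha'(\xi)\cdot10c_l/J\le5c_l$. The total weight, including that added by chaining, is at most $5J+kJ$.
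\end{proof}

\subsection{Derivative of the marginal likelihood}
\label{sec:derivative}

\begin{myassum}[Bounds]\label{as:bounds}
The iterates \eqref{eq:gd} lie in $\Theta$, and $\nabla\ell$ is $L$-Lipschitz on $\Theta$. For all $\theta\in\Theta$, all $j$ and all unit vectors $v$,
\[
\sigma^2I\preceq K\preceq I,\qquad\|\partial_jK\|\le1,\qquad\|K^{-1}\y\|\le a,\qquad\|K^{-1}\partial_vK\|\le\Lambda .
\]
The positive numbers $L,\sigma,a,\Lambda$ and $\|\y\|$ are known.
\end{myassum}

The last two inequalities add no restriction to the setting of \cite{hu}, since they always hold with $a=\|\y\|/\sigma^2$ and $\Lambda=\sqrt d/\sigma^2$.

\begin{myassum}[Oracles]\label{as:oracles}
The unitary $O_{\y}$ prepares $\y/\|\y\|$. Controlled on a register holding any dyadic $\theta\in\Theta$, the unitary $O_K$ block-encodes $K(\theta)$. Controlled on $\theta$ and $j$, the unitary $O_{dK}$ block-encodes $\partial_jK(\theta)$. Inverse and controlled calls are allowed.
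\end{myassum}

From now on $i$, as an index, ranges over $\{\y,dK,K\}$. We set
\begin{equation}\label{eq:S}
S=a^2+\frac N{\sigma^2},\qquad S_{\y}=\Lambda a\|\y\|,\qquad S_{dK}=\sqrt d\,S,\qquad S_K=\Lambda S .
\end{equation}
By \eqref{eq:grad}, $\|\nabla\ell\|\le\sqrt d\,S$.

\begin{mylem}[Gradient phase]\label{lem:gradphase}
For a dyadic $\theta\in\Theta$, a vector $q\in\mathbb R^d$ and $k\ge2$, a transducer maps $1$ to $e^{-i\vartheta}$ with
\[
|\vartheta-q\cdot\nabla\ell(\theta)|\le9\cdot4^{-k}\sqrt d\,S\|q\|,\qquad W_i=\Oh(S_i\|q\|),\qquad W_0=\Oh\Big(k+k\|q\|\sum_iS_i\Big).
\]
\end{mylem}

\begin{proof}
Assume $q\ne0$ and put $v=q/\|q\|$, $D=\partial_vK$ and $\nu=N/(2\sigma^2)$. As in \cite{hu}, we express the trace through $\Omega=N^{-1/2}\sum_j\ket j\ket j$. On $\mathbb C\oplus\mathbb C^N\oplus\mathbb C^N\oplus\mathbb C^{N^2}\oplus\mathbb C^{N^2}$, with $K$ and $D$ acting on the first tensor factor of $\mathbb C^{N^2}$, define
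\[
A=\begin{pmatrix}
0&0&-\Lambda a\y^\top&\nu\Omega^\top D&\Lambda\nu\sigma^2\Omega^\top\\
0&a^2D&\Lambda a^2K&0&0\\
-\Lambda a\y&\Lambda a^2K&0&0&0\\
\nu D\Omega&0&0&0&\Lambda\nu K\\
\Lambda\nu\sigma^2\Omega&0&0&\Lambda\nu K&0
\end{pmatrix},\quad
X=\begin{pmatrix}1\\ K^{-1}\y/a\\ -K^{-1}DK^{-1}\y/(\Lambda a)\\ -\sigma^2K^{-1}\Omega\\ -K^{-1}D\Omega/\Lambda\end{pmatrix}.
\]
Each block of $X$ has norm at most $1$ by Assumption~\ref{as:bounds}. The last four blocks of $AX$ vanish, and the first is
\[
\y^\top K^{-1}DK^{-1}\y-\tfrac N2\Omega^\top(DK^{-1}+K^{-1}D)\Omega=2\,v\cdot\nabla\ell .
\]

Since $\|v\|_1\le\sqrt d$, a linear combination over $j$ block-encodes $D/\sqrt d$ with one call to $O_{dK}$. The matrix $A$ is a sum of six terms $c(Z+Z^\dagger)/2$, in each of which $Z$ has a single nonzero block:
\[
\begin{array}{c|cccccc}
\text{block}&-\y/\|\y\|&D/\sqrt d&D\Omega/\sqrt d&K&K\otimes I&\Omega\\ \hline
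c&2\Lambda a\|\y\|&\sqrt d\,a^2&2\sqrt d\,\nu&2\Lambda a^2&2\Lambda\nu&\Lambda N
\end{array}
\]
Each $Z$ has a block-encoding $U$ that makes $\Oh(1)$ queries to at most one oracle. With its first qubit in the state $\ket+$, the Hermitian unitary $\ket0\bra1\otimes U+\ket1\bra0\otimes U^\dagger$ block-encodes $(Z+Z^\dagger)/2$. The coefficients belonging to $O_i$ sum to at most $2S_i$, and $\Lambda N\le S_K$. Apply Lemma~\ref{lem:phase} to $\|q\|A/2$.
\end{proof}

\subsection{Iteration}
\label{sec:iteration}

Registers hold points of the grid $(h\mathbb Z/Mh\mathbb Z)^d$ in the torus $\mathbb T=(\mathbb R/Mh\mathbb Z)^d$. Here $M$ and $1/h$ are powers of two, $\theta_0$ is a grid point, and
\begin{equation}\label{eq:period}
Mh\ge4\Big(\|\theta_0\|+\sqrt d\,S\sum_t\eta_t+\eps\Big).
\end{equation}
Define $\Phi:\mathbb T\to\Theta$ by applying in each coordinate the triangle wave that is the identity on $[-Mh/4,Mh/4]$, and then projecting onto $\Theta$. This map is $1$-Lipschitz and fixes the exact iterates.

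The Fourier basis of a register is $\ket p=M^{-d/2}\sum_ue^{ip\cdot u}\ket u$, where $p\in\frac{2\pi}{Mh}\mathbb Z^d\cap[-\pi/h,\pi/h)^d$. We call $p$ the momentum. On two registers define
\[
B\ket u\ket r=\ket u\ket{u-r},\qquad\mathcal K[\vartheta]\ket p\ket x=e^{-i\vartheta(p,x)}\ket p\ket x .
\]
Note that $B^2=I$. If $\vartheta(p,x)=p\cdot s(x)$ with $s(x)\in h\mathbb Z^d$, the \emph{kick} $\mathcal K[\vartheta]$ is the permutation $\ket u\ket x\mapsto\ket{u+s(x)}\ket x$. For a width $w\in h\mathbb Z$ with $0<w<Mh/2$, let $\varphi$ be the normalized wave packet
\[
\varphi(r)\propto\prod_{j=1}^d\cos\frac{\pi r_j}{2w}\quad\text{on }[-w,w]^d,\qquad\varphi(r)=0\quad\text{elsewhere}.
\]

An \emph{epoch} is a list of maps $s_t=\eta_t\nabla\ell\circ\Phi_t$, $0\le t<m$, of the following kind. Either $\Phi_t=\Phi$, and we put $C_t=\eta_tL$, or $\Phi_t$ is a known dyadic constant in $\Theta$, and we put $C_t=0$. In the second case we call the step \emph{frozen}. Thus $s_t$ is $C_t$-Lipschitz, and we require
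\begin{equation}\label{eq:epoch}
\sum_{t<m}C_t\le1 .
\end{equation}
Choose $k\ge2$ with $9\cdot4^{-k}S\max_t\eta_t\le h$. Apply Lemma~\ref{lem:gradphase} with $\theta=\Phi_t(x)$ and $q=\eta_tp$, and take the direct sum over $(p,x)$. This gives a transducer for a kick $\mathcal K[\vartheta_t]$ with
\begin{equation}\label{eq:actual}
|\vartheta_t(p,x)-p\cdot s_t(x)|\le dh\|p\| .
\end{equation}
By Lemma~\ref{lem:trans}(a), its weight $W_i$ is $\Oh(\eta_tS_i)$ times the mean of $\|p\|$ in the input state.

\begin{algorithm}
\caption{One epoch of in-place quantum gradient descent}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Oracles $O_{\y},O_{dK},O_K$, an epoch $s_0,\dots,s_{m-1}$, a grid point $\bar\theta_0$, a width $w$.
\STATE Prepare a register $u$ in the state $\varphi$ translated by $\bar\theta_0$;
\STATE Prepare registers $r_0,\dots,r_{m-1}$, each in the state $\varphi$;
\FOR{$t=0,\dots,m-1$}
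\STATE Apply $B\,\mathcal K[\vartheta_t]\,B$ to the registers $(u,r_t)$;
\ENDFOR
\STATE Measure $u$.
\end{algorithmic}
\end{algorithm}

The loop of Algorithm~\ref{alg} is chained into one transducer, and Lemma~\ref{lem:trans}(c) is applied only once. Up to rounding, step $t$ acts as
\[
(u,r)\mapsto\big(u+s_t(u-r),\ r+s_t(u-r)\big).
\]
This map preserves $u-r$, so it is reversible even if the gradient step is not. The blur $r$ only moves the point at which the gradient is evaluated, and so its effect on $u$ carries a factor $C_t$. The disturbance of the momentum carries the same factor, as we show next.

\section{Runtime and error analysis}
\label{sec:analysis}

We treat one epoch first and then the full iteration. In the query bounds, $\Oh(\cdot)$ hides absolute constants. In the gate counts, $\tilde\Oh(\cdot)$ also hides a polynomial in $d$, $n$, the number of oracle ancillas, and the bit lengths of the numerical parameters, including $T$ and $G$. We write $\Q$ for the sum of the three query bounds.

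\begin{mythm}[single epoch]\label{thm:epoch}
Consider an epoch of length $m$ and a grid point $\bar\theta_0$, and let $\bar\theta_{t+1}=\bar\theta_t+s_t(\bar\theta_t)$ in $\mathbb T$. Suppose $\eps\le Mh$ and $h\le10^{-6}\eps/(d^4m^2)$. Then a grid point within distance $\eps$ of $\bar\theta_m$ can be found with probability at least $1-\delta$, using
\[
\Q_i=\Oh\Big(\frac{d\,S_i}{\eps}\sum_{t<m}\eta_t\,\log\frac1\delta\Big)
\]
queries, $\tilde\Oh(m)$ qubits and $\tilde\Oh(m(m+\Q))$ other gates.
\end{mythm}

\begin{proof}
Choose $w\in h\mathbb Z$ with $\eps/48\le w\sqrt d\le\eps/24$. Put $b=\pi\sqrt d/(2w)$ and $\bar p=\pi e^\pi b\le5520\,d/\eps$. The bound on $h$ gives
\begin{equation}\label{eq:h}
100\,d^{5/2}m^2h\bar p\le1,\qquad mdh\le w\sqrt d .
\end{equation}
We consider three runs of the loop, which differ only in their kicks. The \emph{actual} run uses $\vartheta_t$. The \emph{rounded} run uses $p\cdot[s_t(x)]$, where $[\cdot]$ rounds to $h\mathbb Z^d$. The \emph{smooth} run uses $p\cdot\tilde s_t(x)$, where $\tilde s_t(x)=\mathbb E\,s_t(x+h\sqrt d\,Z)$ for a standard Gaussian vector $Z$. The last two runs serve only for the analysis.

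\emph{Step 1: smoothing.} We have $\|\tilde s_t-s_t\|\le C_tdh\le dh$, and the Jacobian of $\tilde s_t$ has norm at most $C_t$. Two Gaussians of covariance $h^2d\,I$ centered at $x$ and $x'$ have $L^1$ distance at most $\|x-x'\|/(h\sqrt d)$. Hence the Jacobian is $C_t/(h\sqrt d)$-Lipschitz, and $(\tilde s_t(x+h\e_j)-\tilde s_t(x))/h$ lies within $C_t/\sqrt d$ of its $j$-th column. The matrix of these difference quotients therefore has norm at most $2C_t$, that is,
\begin{equation}\label{eq:diff}
\sum_j\big|p\cdot(\tilde s_t(x+h\e_j)-\tilde s_t(x))\big|^2\le(2C_th\|p\|)^2 .
\end{equation}

\emph{Step 2: momentum in the smooth run.} Let $X_j$ and $Y_j$ translate the registers $u$ and $r_t$, respectively, by $h\e_j$. Let $\mathsf P$ multiply the state $\ket p$ of register $u$ by $\|p\|$, and put
\[
\mathcal D(\psi)=\frac1h\Big(\sum_j\|(X_j-I)\psi\|^2\Big)^{1/2}.
\]
Since $|e^{-ihp_j}-1|\ge2h|p_j|/\pi$, we have $\|\mathsf P\psi\|\le\frac\pi2\mathcal D(\psi)$. The cosine is an eigenvector of the discrete Dirichlet Laplacian with eigenvalue $2-2\cos(\pi h/2w)\le(\pi h/2w)^2$, so $\mathcal D(\varphi)\le b$.

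Let $\psi_t$ be the state of $(u,r_0,\dots,r_{t-1})$ before step $t$. Write $\chi_t=B(\psi_t\otimes\varphi)$, so that $\psi_{t+1}=B\mathcal K\chi_t$ with $\mathcal K$ the smooth kick. Evaluation on basis states gives
\[
BX_jB=X_jY_j,\qquad\mathcal K^\dagger X_jY_j\mathcal K=X_jY_j\,e^{ip\cdot(\tilde s_t(x+h\e_j)-\tilde s_t(x))}.
\]
The first identity and the triangle inequality give $\mathcal D(\chi_t)\le\mathcal D(\psi_t)+b$. The two identities together give
\begin{align*}
\|(X_j-I)\psi_{t+1}\|&=\|(\mathcal K^\dagger X_jY_j\mathcal K-I)\chi_t\|\\
&\le\|(X_jY_j-I)\chi_t\|+\big\|p\cdot(\tilde s_t(x+h\e_j)-\tilde s_t(x))\,\chi_t\big\| .
\end{align*}
The first term on the right equals $\|(X_j-I)\psi_t\|$, with no contribution from the new packet. Taking the Euclidean norm over $j$ and using \eqref{eq:diff},
\[
\mathcal D(\psi_{t+1})\le\mathcal D(\psi_t)+2C_t\|\mathsf P\chi_t\|\le\mathcal D(\psi_t)+\pi C_t\big(\mathcal D(\psi_t)+b\big).
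\]
By \eqref{eq:epoch} and $\mathcal D(\psi_0)\le b$, we get $\mathcal D(\psi_t)+b\le2e^\pi b$. Thus
\begin{equation}\label{eq:momentum}
\|\mathsf P\chi_t\|\le\bar p\qquad(0\le t<m).
\end{equation}

\emph{Step 3: comparison of the runs.} By \eqref{eq:actual} and Step 1, the phases of the actual and the rounded run differ from those of the smooth run by at most $2dh\|p\|$. Replace the kicks one at a time and use \eqref{eq:momentum}. At every stage, the state of either run is within $2dhm\bar p\le1/50$ of that of the smooth run.

\emph{Step 4: cost.} Let $\chi_t'$ be the state before kick $t$ in the actual run. Since $\|\mathsf P\|\le\pi\sqrt d/h$, its mean momentum satisfies
\[
\|\mathsf P^{1/2}\chi_t'\|^2\le2\|\mathsf P^{1/2}\chi_t\|^2+2\|\mathsf P\|\,\|\chi_t'-\chi_t\|^2\le2\bar p+8\pi d^{5/2}m^2h\bar p^2\le3\bar p,
\]
by \eqref{eq:h}. The loop therefore has weights $W_i=\Oh(\bar pS_i\sum_t\eta_t)$. Lemma~\ref{lem:trans}(c) implements it to error $1/10$ with $\Oh(dS_i\sum_t\eta_t/\eps)$ queries to $O_i$.

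\emph{Step 5: accuracy.} The rounded run permutes basis states. Each basis state in its support follows a recursion $u_{t+1}=u_t+[s_t(u_t-r_t)]$ with $\|r_t\|\le w\sqrt d$. The distance $\Delta_t$ from $u_t$ to $\bar\theta_t$ satisfies
\[
\Delta_0\le w\sqrt d,\qquad\Delta_{t+1}\le\Delta_t+C_t(\Delta_t+w\sqrt d)+dh .
\]
By \eqref{eq:epoch} and \eqref{eq:h}, $\Delta_m+w\sqrt d\le e(2w\sqrt d+mdh)\le9w\sqrt d$, so $\Delta_m\le\eps/3$. The state produced by the circuit is within $1/10+2/50<1/5$ of the final state of the rounded run. Allowing a further error $1/20$ for finite-precision gates, the measured point is within $\eps/3$ of $\bar\theta_m$ with probability at least $15/16$.

Run the circuit $\Oh(\log(1/\delta))$ times, and output a result that is within $2\eps/3$ of more than half of the results. With probability at least $1-\delta$, more than half of the results are within $\eps/3$ of $\bar\theta_m$. In that case such an output exists, and any such output is within $\eps$ of $\bar\theta_m$.

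\emph{Step 6: gates.} The work unitary is applied $\tilde\Oh(m+\Q)$ times. Controlled on the step counter, each application selects $\eta_t$ and the register $r_t$, at a cost of $\tilde\Oh(m)$ gates. It then performs $B$, a Fourier transform, or the reflection and two-dimensional unitary of Lemma~\ref{lem:phase}, and updates the counters. These operations need only arithmetic on $\tilde\Oh(1)$ bits and the preparation of states with $\Oh(d)$ computed amplitudes. The circuits around the oracle calls, which also prepare $\Omega$, obey the same bound.
\end{proof}

\begin{mythm}[multiple steps]\label{thm:multi}
Under Assumptions~\ref{as:bounds} and~\ref{as:oracles}, let $T\ge1$, let $\eta_0,\dots,\eta_{T-1}>0$ be any schedule, and let $\eps>0$. There is a quantum algorithm that outputs a point within distance $\eps$ of $\theta_T$ with probability at least $1-\delta$, using
\begin{gather*}
\Q_{\y}=\Oh\Big(\frac{d\Lambda a\|\y\|G}{\eps}\log\frac1\delta\Big),\qquad
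\Q_{K}=\Oh\Big(\frac{d\Lambda SG}{\eps}\log\frac1\delta\Big),\\
\Q_{dK}=\Oh\Big(\frac{d^{3/2}SG}{\eps}\log\frac1\delta\Big),
\end{gather*}
where $S=a^2+N/\sigma^2$ and $G$ is given by \eqref{eq:G}. It uses $\tilde\Oh(T)$ qubits and $\tilde\Oh(T(T+\Q))$ other gates.
\end{mythm}

\begin{proof}
Let $t_0=0$. While $t_q<T$, let $t_{q+1}$ be the largest integer not exceeding $T$ with $L\sum_{t_q<t<t_{q+1}}\eta_t\le1$. The steps in $I_q=[t_q,t_{q+1})$ form an epoch once the first of them is frozen. We start this epoch at the output $\hat\theta_q$ of the previous one, with $\hat\theta_0=\theta_0$, and freeze its first step at $\Phi(\hat\theta_q)$. Freezing does not change the recursion started at $\hat\theta_q$. Put
\[
g_q=\prod_{t\in I_q}(1+\eta_tL),\qquad\Gamma_q=\prod_{r>q}g_r,\qquad\gamma_q=\frac1{(q+1)(q+2)} .
\]
Apply Theorem~\ref{thm:epoch} to epoch $q$ with accuracy $\eps\gamma_q/\Gamma_q$ and failure probability $\delta\gamma_q$. We use one grid that is fine enough for all epochs. Since $\Gamma_q\le1+LG$, its points have $\tilde\Oh(1)$ bits.

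As $\sum_q\gamma_q\le1$, all epochs succeed with probability at least $1-\delta$. The map $x\mapsto x+\eta_t\nabla\ell(\Phi(x))$ is $(1+\eta_tL)$-Lipschitz on $\mathbb T$ and sends $\theta_t$ to $\theta_{t+1}$. The error of epoch $q$ is thus amplified by at most $\Gamma_q$, and the final error is at most $\sum_q\eps\gamma_q\le\eps$. By \eqref{eq:period}, the representative of the output in $[-Mh/2,Mh/2)^d$ has the same error in $\mathbb R^d$.

By the maximality of $t_{q+1}$, any two consecutive epochs satisfy $g_qg_{q+1}\ge1+L\sum_{t_q<t\le t_{q+1}}\eta_t>2$. Using $\prod_qg_q=1+LG$, we get
\[
\Gamma_q\sum_{t\in I_q}\eta_t\le\frac{g_q\Gamma_q-1}L\le\frac{G}{\prod_{r<q}g_r}\le2^{-\lfloor q/2\rfloor}G .
\]
Summing the costs of the epochs gives
\[
\Q_i=\Oh\Big(\frac{dS_iG}\eps\sum_{q\ge0}\frac{2^{-\lfloor q/2\rfloor}}{\gamma_q}\log\frac1{\delta\gamma_q}\Big)=\Oh\Big(\frac{dS_iG}\eps\log\frac1\delta\Big).
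\]
The gate and qubit counts follow because the epoch lengths sum to $T$.
\end{proof}

Taking $a=\|\y\|/\sigma^2$ and $\Lambda=\sigma^{-2}$ gives the setting of \cite{hu}.

\begin{mycoro}\label{cor}
Let $d=1$, $\eta_t\le\eta$ and $C_2=\eta L$. Then $\theta_T$ can be found to accuracy $\eps$, with probability at least $1-\delta$, using
\[
\Oh\Big(\frac{\eta(\|\y\|^2+N\sigma^2)}{\sigma^4\eps}\cdot\frac{(1+C_2)^T-1}{C_2}\cdot\log\frac1\delta\Big)
\]
queries to $O_{\y}$ and $O_{dK}$, and $\sigma^{-2}$ times this number of queries to $O_K$.
\end{mycoro}

\begin{myremark}\label{rem:compare}
Theorem 3 of \cite{hu} performs one step with $\Oh(\mu/(\delta\sigma^4\eps))$ queries to $O_{\y}$ and $O_{dK}$. For $O_K$ there is a further factor $\sigma^{-2}$ and a logarithm. Here, with $C_0=3\sigma^2/4$,
\[
\mu=\eta\sqrt{(N+\|\y\|^2)(NC_0^2+\|\y\|^2)}\ge\tfrac34\,\eta(\|\y\|^2+N\sigma^2).
\]
Their Theorem 4 is printed with the factor $C_2/(1+C_2)^T$. This appears to be a misprint: their proof puts the exponential in the numerator, and the printed bound contradicts Theorem~\ref{thm:lower} below. Their error recursion yields the factor $T((1+C_2)^T-1)/C_2$ at success probability $(1-\delta)^T$. Replacing $\delta$ by $\delta/T$ gives the first row of Table~\ref{tab}. Corollary~\ref{cor} improves on this by a factor $\Omega(T^2/(\delta\log(1/\delta)))$.
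\end{myremark}

\begin{myremark}\label{rem:fit}
Since $\|K^{-1}\y\|^2\le\sigma^{-2}\,\y^\top K^{-1}\y$, a bound $\y^\top K^{-1}\y=\Oh(N)$ on $\Theta$ allows $a^2,S=\Oh(N/\sigma^2)$. This gives the last two rows of Table~\ref{tab}. The bound holds with high probability if $\y\sim\mathcal N(0,K_*)$ and $K(\theta)\succeq cK_*$ on $\Theta$ for a constant $c>0$. For the usual amplitude and noise parameters, $K=e^{\theta^{(1)}}K_0+e^{\theta^{(2)}}I$ with $K_0\succeq0$, one may take $\Lambda=1$.
\end{myremark}

The exponential growth of $G$ comes from regions where nearby trajectories separate. For one hyperparameter it can be removed when $\ell$ is concave. We combine Theorem~\ref{thm:epoch} with the dyadic aggregation of partial sums used in differential privacy \cite{dwork,chan,kairouz}.

\begin{mythm}[concave likelihood]\label{thm:concave}
Suppose in addition that $d=1$, $\ell$ is concave on $\Theta$, and $\eta_tL\le1$ for all $t$. Then all of $\theta_1,\dots,\theta_T$ can be found to accuracy $\eps$, with overall probability at least $1-\delta$, using
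\[
\Q_i=\Oh\Big(\frac{S_i}\eps\sum_t\eta_t\,\log^2(2T)\log\frac T\delta\Big).
\]
\end{mythm}

\begin{proof}
Let $g$ be $\ell'$ composed with the projection onto $\Theta$. It is nonincreasing and $L$-Lipschitz on $\mathbb R$. Put $J=1+\lfloor\log_2T\rfloor$ and $x_0=\theta_0$. For each dyadic interval of integers $I\subseteq[0,T)$, estimate $\sum_{s\in I}\eta_sg(x_s)$ as soon as its points $x_s$ are known. For this we use Theorem~\ref{thm:epoch} with start $0$, all steps frozen, accuracy $\eps/(2J)$ and failure probability $\delta/(2T)$. Let $x_t$ be $\theta_0$ plus the estimates for the at most $J$ dyadic intervals given by the binary expansion of $t$, which partition $[0,t)$. There are at most $2T$ intervals and each index lies in at most $J$ of them. This gives the stated cost and success probability.

On success, $u_t=\theta_0+\sum_{s<t}\eta_sg(x_s)$ satisfies $|u_t-x_t|\le\eps/2$. Write $\eta_t(g(x_t)-g(\theta_t))=-\beta_t(x_t-\theta_t)$ with $\beta_t\in[0,1]$. Then
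\[
u_{t+1}-\theta_{t+1}=(1-\beta_t)(u_t-\theta_t)+\beta_t(u_t-x_t).
\]
By induction $|u_t-\theta_t|\le\eps/2$, and hence $|x_t-\theta_t|\le\eps$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

An algorithm with unlimited access to $O_K$ can replace $O_{dK}$ by finite differences on smooth instances. Our bound for $O_{dK}$ is therefore a trade-off, in which the queries to $O_K$ have an arbitrarily small price $\gamma$.

\begin{mythm}[optimality]\label{thm:lower}
Fix $d$, $N=2^n\ge2^{d+2}$, $L>0$, $\gamma>0$, a schedule $\eta_0,\dots,\eta_{T-1}$, and positive parameters with
\[
\sigma^2\le\tfrac18,\qquad4\|\y\|\le a\le\|\y\|/\sigma^2,\qquad\Lambda\le\sigma^{-2}.
\]
There is $\eps_0>0$ such that the following holds for all $\eps\le\eps_0$ and $\delta\le1/3$. Suppose an algorithm solves the task of Section~\ref{sec:gp} on all instances satisfying Assumptions~\ref{as:bounds} and~\ref{as:oracles} with $\Theta=\mathbb R^d$ and $\theta_0=0$. Then
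\begin{gather*}
\Q_{\y}\ge c\,\frac{\Lambda a\|\y\|G}\eps\Big(d+\log\frac1\delta\Big),\qquad
\Q_K\ge c\,\frac{\Lambda SG}\eps\Big(d+\log\frac1\delta\Big),\\
\Q_{dK}+\gamma\Q_K\ge c\,\frac{SG}\eps\Big(d^{3/2}+\log\frac1\delta\Big),
\end{gather*}
where $c>0$ is an absolute constant.
\end{mythm}

We reduce from the problem of estimating a parameter of the oracles. The following lemma is proved in Appendix~\ref{app:est}.

\begin{mylem}\label{lem:est}
Suppose some of the oracles depend analytically, in operator norm, on $z\in\mathbb R^d$ near $0$, and the others are fixed. For the former write $O_i(z)=O_i(0)+\sum_jz_jO_{ij}+\Oh(\|z\|^2)$. Let $b_i,b_i'>0$ satisfy $\|\sum_j\pm O_{ij}\|\le b_i$ for all choices of signs, and $\|O_{i1}\|\le b_i'$. Let $\rho$ be small enough, depending only on this family. If, whenever $\|z\|\le10\rho$, an algorithm estimates $z$ within $\rho$ with probability at least $1-\delta$, then
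\[
\sum_ib_i\Q_i\ge\frac{c'd^{3/2}}\rho,\qquad\sum_ib_i'\Q_i\ge\frac{c'\log(1/\delta)-1}\rho .
\]
Here $c'>0$ is absolute and the sums run over the oracles that depend on $z$.
\end{mylem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof the constants in Taylor remainders may depend on the fixed parameters.

\emph{The base instance.} For real $\lambda$ let $G_\lambda=\sum_t\eta_t\prod_{s>t}(1+\eta_s\lambda)$. Choose $\lambda\in(0,L)$ with $G_\lambda\ge G/2$. Since $N/4\ge2^d$, the Pauli strings $E_j=\mathsf Z^{\otimes(j-1)}\otimes\mathsf X\otimes I$ give $d$ real symmetric matrices of size $N/4$. With $E(z)=\sum_jz_jE_j$, they satisfy
\[
E(z)E(z')+E(z')E(z)=2(z\cdot z')I .
\]
For a small $\beta>0$ define
\[
\mathbf b(\theta)=\big(\beta\sin(\theta^{(j)}/\beta)\big)_{j\le d},\qquad F=\tfrac\Lambda4E(\mathbf b),\qquad\ell_*(\theta)=\lambda\beta^2\sum_j\big(1-\cos(\theta^{(j)}/\beta)\big),
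\]
where $\theta^{(j)}$ are the coordinates of $\theta$. With $\varsigma=2\sigma^2$, let
\[
K=\varsigma\begin{pmatrix}I+F^2&F\\F&I\end{pmatrix}\oplus\tfrac12e^{-2\ell_*}\oplus\tfrac12I_{N/2-1},\qquad\y=y_1\e_1+y_N\e_N .
\]
Here $y_1\in\{0,\sigma^2a/2\}$ is chosen below, and $y_N\ge\|\y\|/2$ gives $\y$ the prescribed norm. The first summand of $K$ has constant determinant, and its inverse is $\varsigma^{-1}\left(\begin{smallmatrix}I&-F\\-F&I+F^2\end{smallmatrix}\right)$. Hence $\ell=\ell_*+\text{const}$ and $\|\nabla^2\ell\|\le\lambda<L$.

As $\beta\to0$, the quantities $F$, $\ell_*$ and $\nabla\ell_*$ tend to zero uniformly, while $\|\partial_vF\|\le\Lambda/4$ for unit $v$. Up to terms that vanish with $\beta$, we therefore have
\[
2\sigma^2I\preceq K\preceq\tfrac12I,\qquad\|\partial_jK\|\le\tfrac12,\qquad\|K^{-1}\partial_vK\|\le\tfrac\Lambda4,\qquad\|K^{-1}\y\|\le\tfrac a4+2\|\y\|\le\tfrac{3a}4 .
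\]
Fix $\beta\le\gamma/d$ so small that Assumption~\ref{as:bounds} holds with strict inequalities and $\|K\|,\|\partial_jK\|\le2/3$. We block-encode each of these matrices $Z$ by
\[
\begin{pmatrix}Z&\sqrt{I-Z^2}\\ \sqrt{I-Z^2}&-Z\end{pmatrix}.
\]
By its power series, this is an analytic function of $Z$ on $\|Z\|<3/4$, with derivative of norm at most $3$.

\emph{Three perturbations.} Each family below is smooth in $(\theta,z)$ and periodic in $\theta$, so it satisfies Assumption~\ref{as:bounds} for all small $z\in\mathbb R^d$. In each case we find a number $\tau$ such that the perturbed LML satisfies
\begin{equation}\label{eq:tau}
\nabla\ell_z(\theta)=\lambda\theta+\tau z+\Oh(\|\theta\|^2+\|z\|^2).
\end{equation}

(i) Take $y_1=\sigma^2a/2$. Let $\mathbf n(z)\in\mathbb R^N$ equal $E(z)\e_1$ on the second block of $N/4$ coordinates and zero elsewhere. Multiply $\y$ and $O_{\y}$ by the rotation $\exp(\mathbf n\e_N^\top-\e_N\mathbf n^\top)$. Only $O_{\y}$ changes. As $\|\mathbf n(z)\|=\|z\|$, we can take $b_{\y}=\sqrt d$ and $b_{\y}'=1$. To first order in $z$, the LML changes by
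\[
\frac{y_1y_N}\varsigma\,\e_1^\top FE(z)\e_1=\frac{\Lambda ay_N}{16}\,\mathbf b\cdot z .
\]
Thus $\tau\ge\Lambda a\|\y\|/32$.

In the other two families we perturb the first summand of $K$ and keep its lower right block $\varsigma I$. The Schur complement of that block will be a scalar matrix $\kappa I$, so that
\[
\ell_z=\ell_*-\frac{y_1^2}{2\kappa}-\frac N8\log\kappa+\text{const}.
\]
The derivative of this expression in $\kappa$, at $\kappa=\varsigma$, is $-N/(16\sigma^2)$ for $y_1=0$, and $a^2/32-N/(16\sigma^2)$ for $y_1=\sigma^2a/2$. One of these numbers has modulus at least $S/96$, and we choose $y_1$ accordingly.

(ii) Add $E(z)$ to both off-diagonal blocks. This perturbation does not depend on $\theta$, so only $O_K$ changes, with $b_K=3\sqrt d$ and $b_K'=3$. Here $\kappa=\varsigma-\frac\Lambda2\mathbf b\cdot z-\|z\|^2/\varsigma$, and $|\tau|\ge\Lambda S/192$.

(iii) Add $(\mathbf b\cdot z)I$ to the upper left block. Then $\kappa=\varsigma+\mathbf b\cdot z$, and $|\tau|\ge S/96$. The oracle $O_{dK}$ is a direct sum over $(\theta,j)$, and the change in $\partial_jK$ depends only on $z_j$ and has norm at most $|z_j|$. Hence we can take $b_{dK}=b_{dK}'=3$. The change in $K$ has norm at most $\beta\|z\|_1$, so we can take $b_K=b_K'=3\gamma$.

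\emph{The reduction.} Induction on \eqref{eq:gd}, using \eqref{eq:tau} and $\theta_0=0$, gives $\theta_T=\tau G_\lambda z+\Oh(\|z\|^2)$. Put $\rho=2\eps/(|\tau|G_\lambda)$. For small $\eps$ and $\|z\|\le10\rho$ the remainder is at most $\eps$. Dividing the output of the algorithm by $\tau G_\lambda$ then estimates $z$ within $\rho$. Apply Lemma~\ref{lem:est} to each family, noting that $1/\rho\ge|\tau|G/(4\eps)$. The first inequality of the lemma gives the terms $d$, $d$ and $d^{3/2}$. The second gives the terms $\log(1/\delta)$, once its constant $-1$ is absorbed by a multiple of the first bound.
\end{proof}

\begin{myremark}
For $d=1$, run the same proof on $\Theta=[-\beta,\beta]$ with a negative $\lambda$ close to $0$. For small $z$ the function $\ell_z$ is then concave, the iterates stay in $\Theta$, and $G_\lambda\ge\frac12\sum_t\eta_t$. So Theorem~\ref{thm:concave} is optimal up to logarithms, in the sense of Theorem~\ref{thm:lower}.
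\end{myremark}

\section{Conclusion}
\label{sec:conclusion}

We have shown that gradient descent for a GP model can be run on a quantum computer without accumulating estimation errors. At high accuracy, and for $d=1$ or constant $\delta$, the query bounds of Theorem~\ref{thm:multi} are optimal up to absolute constants. This holds jointly in the data size, the noise level, the schedule and the sensitivity parameters. For $O_{dK}$, optimality is among algorithms that make $\Oh(1/\eps)$ queries to $O_K$.

Some limitations remain. The algorithm keeps one register for each step of an epoch, so it may need about $T$ times as many qubits as that of \cite{hu}, and we do not claim that its gate count is optimal. The lower bounds require $N\ge2^{d+2}$ and a threshold $\eps_0$ that we have not made explicit. When $d$ and $1/\delta$ are both large, there is a gap between $d\log(1/\delta)$ and $d+\log(1/\delta)$. Finally, the lower bounds concern reproducing the iterate $\theta_T$, which is the task posed in \cite{hu}. They do not apply to methods that reach a good hyperparameter along another path.

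\appendix

\section{Proof of Lemma~\ref{lem:trans}}
\label{app:trans}

Part (a) follows by linearity. The direct sum of the unitaries $\widehat O_i$ still costs $\Oh(1)$ queries, because the gates between oracle calls can be controlled on $x$.

For (b), let transducer $j$ map $\psi_j$ to $\psi_{j+1}$, for $0\le j<J$. Take their direct sum, and follow the work unitary by a cyclic shift of the $J$ copies of $\mathcal H$. Declare copy $0$ public and add the other copies to $\mathcal L_0$. The contents $(\psi_0,\psi_1,\dots,\psi_{J-1})$ become $(\psi_J,\psi_1,\dots,\psi_{J-1})$, as required.

For (c), let $R_i\ge1$ be the least power of two with $R_i\ge1600\overline W_i$, and let $R=\max_iR_i$. Use $R$ orthogonal copies of $\mathcal H$ and $R/R_i$ copies of $\mathcal L_i$. Spread the input so that each copy of $\mathcal H$ holds $\psi/\sqrt R$. In round $j=0,\dots,R-1$, first apply $\widehat O_i$ to all copies of $\mathcal L_i$ at once, for those $i$ such that $R/R_i$ divides $j$. Then apply $V$ to copy $j$ of $\mathcal H$ together with copy $j\bmod(R/R_i)$ of each $\mathcal L_i$. At the end, undo the spreading.

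If each copy of $\mathcal L_i$ initially held $\omega_i/\sqrt R$, this procedure would produce $\psi'$ exactly and restore the private vectors. These vectors have total squared norm $\sum_iW_i/R_i\le1/400$. Starting without them therefore gives an error of at most $2/20$. The queries of round $0$ then act on the zero vector and can be dropped. This leaves $R_i-1\le3200\overline W_i$ applications of $\widehat O_i$. Addressing the copies takes $\Oh(\log R)$ gates per round. \qed

\section{Proof of Lemma~\ref{lem:est}}
\label{app:est}

The first inequality uses the adversary method \cite{ambainis}. Let $z$ be uniform on $\{\pm r\}^d$ with $r=10\rho/\sqrt d$. An estimate within $\rho$ of $z$ has the wrong sign in at most $\rho^2/r^2=d/100$ coordinates. So the sign of a uniformly random coordinate is recovered with error probability at most $1/3+1/100<0.35$.

Let $\psi_z$ be the state of the algorithm, and let $z^j$ be $z$ with coordinate $j$ negated. Two equiprobable pure states that can be distinguished with error probability $q$ have overlap at most $2\sqrt{q(1-q)}$. By concavity, the average of $|\langle\psi_z,\psi_{z^j}\rangle|$ over $z$ and $j$ is at most $0.96$ at the end of the algorithm. Encode $z$ in $d$ qubits with Pauli operators $\mathsf X_j,\mathsf Y_j,\mathsf Z_j$. The expectation of $\Gamma=\sum_j\mathsf X_j$ in the state $2^{-d/2}\sum_z\ket z\psi_z$ then falls from $d$ to at most $0.96d$.

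Operations independent of $z$ do not change this expectation. A query to a varying oracle applies
\[
\mathbf O_i=I\otimes O_i(0)+r\sum_j\mathsf Z_j\otimes O_{ij}+\Oh(r^2)
\]
and changes it by at most
\[
\|[\Gamma,\mathbf O_i]\|\le2r\Big\|\sum_j\mathsf Y_j\otimes O_{ij}\Big\|+\Oh(r^2)\le3rb_i
\]
for small $r$. The last step uses that the $\mathsf Y_j$ commute and have eigenvalues $\pm1$. Inverse and controlled queries obey the same bound. Hence $3r\sum_ib_i\Q_i\ge0.04d$, which is the first inequality.

The second inequality is a local form of the polynomial argument for phase estimation \cite{mande}. Let $f(\zeta)$ be the probability that the output has norm at most $\rho$ when $z=\zeta\e_1$. Then $f(0)\ge2/3$, and $0\le f\le\delta$ on $[3\rho,4\rho]$. The function $f$ is a matrix element of a product of fixed contractions and $2\Q_i$ factors for each varying oracle. Replacing $O_i(z)^\dagger$ by $O_i(\bar z)^\dagger$ extends $f$ holomorphically to $|\zeta|\le5\rho$. For small $\rho$, each oracle factor has norm at most $1+10\rho b_i'$ on this disc, so
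\[
|f|\le f_{\max}:=\exp\Big(20\rho\sum_ib_i'\Q_i\Big).
\]
Apply the two-constants theorem \cite{ransford} to the disc slit along $[3\rho,4\rho]$. It gives $|f(0)|\le\delta^\omega f_{\max}^{1-\omega}$, where $\omega>0$ is the harmonic measure of the slit seen from $0$. By scale invariance, $\omega$ is an absolute constant. Taking logarithms gives $20\rho\sum_ib_i'\Q_i\ge\omega\log(1/\delta)-\log(3/2)$. \qed

\end{document}
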